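# A Reweighted Recursive Algorithm for Minimax Estimation of Mixtures of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2013) estimates a mixture of densities by adding equally weighted components, one at a time, so as to match the empirical characteristic function in a weighted norm. His main theorem gives rates only in that weak norm. Here the weight is re-estimated whenever the sample doubles. After at most $n$ greedy steps, the estimator keeps the parametric rate in the weak norm and also satisfies a Hellinger risk bound that requires no restriction on likelihood ratios. A lower bound shows that it is minimax, with no logarithmic loss, for every family of components whose $L_1$ Kolmogorov dimension satisfies a doubling condition. For elliptic, copula and Gaussian location mixtures with unbounded parameter sets, it adapts to the tails of the mixing law and is again minimax. For the original fixed weight, the entropy condition is removed and the almost sure rate is improved from $\sqrt{\ln n/n}$ to $\ln\ln n/n$.

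**Key Words:** Empirical Characteristic Function, Greedy Algorithm, Hellinger Distance, Kolmogorov Width, Lewis Weights, Minimax Rate.

## 1 Introduction

Greedy algorithms reduce the estimation of a mixture to a sequence of searches for a single component (Li and Barron, 2000, Rakhlin et al., 2005, Klemelä, 2007). Their analysis usually needs bounds on the components or on their ratios. Sancetta (2013) avoids such bounds by working with characteristic functions under a weighted norm $|\bullet|_W$. Assuming polynomial covering numbers, his Theorem 2 makes three statements about $J$ steps on a sample of size $n$:

- the squared error in $|\bullet|_W$ is $O_{a.s.}(\sqrt{\ln n/n}+\ln J/J)$;
- it is $O_p(1/n)$ if $J/\ln J\ge cn$;
- the estimated density converges almost everywhere.

The first two statements can be sharpened by short arguments. This is to be expected, since minimum kernel distance estimators attain the parametric rate without entropy conditions (Briol et al., 2019, Chérief-Abdellatif and Alquier, 2022). The real limitation is that $|\bullet|_W$ says little about the density. The third statement has no rate, and it is shown below to fail without a further condition.

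The main result of this paper replaces the third statement by a rate in Hellinger distance, while retaining the sharpened form of the first two. The greedy step is unchanged, but a data dependent term is added to the weight. The squared Hellinger risk is then at most of order $d(1/n)/n$, where $d(\epsilon)$ is the least dimension of a linear space that approximates all components within $\epsilon$ in $L_1$. This is proved to be the minimax order whenever $d(\epsilon^2)=O(d(\epsilon))$. A local version of the bound covers unbounded parameter sets.

The closest general result is due to Compton et al. (2026). For mixtures of $L$ arbitrary densities they obtain the rate $L/n$, by bounding the local entropy and using a Le Cam–Birgé tournament. Minimum distance estimators are known to be optimal up to logarithmic factors in several models, in total variation (Gerber et al., 2025) and in Hellinger distance (Compton and Li, 2026). For Gaussian location mixtures, exact Hellinger rates were recently found for compactly supported mixing laws (Chen and Wu, 2026) and sub-Gaussian ones (Wang and Li, 2026). Under a moment condition, the bounds of Saha and Guntuboyina (2020) and Kim and Guntuboyina (2022) differ by a power of $\ln n$. One of the applications below closes that gap.

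Section 2 states the algorithms and the theorems. Section 3 discusses them and treats the three models considered by Sancetta (2013). Section 4 contains the proofs.

### 1.1 Statement of the Problem

Let $\{\kappa_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities on $\mathbb R^K$, where $\Theta$ is any measurable space. A *mixture* is a density $p_G=\int\kappa_\theta\,dG(\theta)$, with $G$ a law on $\Theta$. The observations $X_1,X_2,\ldots$ are iid with density $p=p_P$, where $P$ is unknown. The empirical measure of the first $n$ observations is $\mu_n$. Densities are identified with measures, so that $q(A)=\int_Aq$.

For a finite signed measure $\mu$ with Fourier transform $f_\mu$, put
$$|\mu|_W^2=\iint f_\mu(s)\overline{f_\mu(t)}\,W(s,t)\,ds\,dt .$$
For a bounded measurable map $\Gamma$ from $\mathbb R^K$ to a real separable Hilbert space, put $|\mu|_\Gamma=|\int\Gamma\,d\mu|$. Under Condition 1 below, $|\mu|_W=|\mu|_\Phi$, where $\Phi(x)=e^{i\langle\bullet,x\rangle}$ and the inner product is the real part of the one induced by $W$. The map $\Phi$ is continuous and $|\Phi|\le1$.

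The aim is a single mixture that is close to $p$ both in $|\bullet|_W$ and in the squared Hellinger distance $h^2(q,p)=\int(\sqrt q-\sqrt p)^2$. For a set $\mathcal C$ of densities, the minimax risk is
$$\mathcal R_n(\mathcal C)=\inf_{\hat p}\sup_{p\in\mathcal C}\mathbb Eh^2(\hat p,p),$$
where the infimum is over all density estimators. The symbol $\lesssim$ means inequality up to a constant, and $c,C$ are positive constants that may change from line to line.

## 2 A Reweighted Algorithm for Mixtures of Densities

Table 1 is the algorithm of Sancetta (2013), written for a general weight and with a tolerance. All choices are understood to be measurable.

> **TABLE 1**
>
> Given a probability measure $\mu$, a map $\Gamma$ and $J\ge1$, set $q_0=0$.
>
> For $j=1,\ldots,J$:
>
> 1. Choose $\theta(j)$ to minimize $\left|\mu-\frac{j-1}{j}q_{j-1}-\frac1j\kappa_\theta\right|_\Gamma^2$ over $\theta\in\Theta$, within $j^{-2}$.
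> 2. Set $q_j=\frac{j-1}{j}q_{j-1}+\frac1j\kappa_{\theta(j)}$.

**Condition 1** *Either $W$ is a Hermitian positive definite kernel with $\iint|W|\le1$, or $W(s,t)=w(t)\delta(s-t)$ with $w\ge0$ and $\int w\le1$. Moreover, $|\mu|_W>0$ whenever $\mu\ne0$.*

**Condition 2** *For almost every $x$, $\sup_\theta|\kappa_\theta(y)-\kappa_\theta(x)|\to0$ as $y\to x$.*

**Theorem 1** *For every law $G$, the output of Table 1 satisfies*
$$|\mu-q_J|_\Gamma\le|\mu-p_G|_\Gamma+\left(\frac{1+\int|\Gamma|^2p_G}{J}\right)^{1/2}.$$

For the original estimator this gives the following.

**Theorem 2** *Suppose Condition 1 holds, and run Table 1 with $\mu=\mu_n$ and $\Gamma=\Phi$. Then*
$$\mathbb E|q_J-p|_W^2\le\frac8n+\frac4J,\qquad|q_J-p|_W^2=O_{a.s.}\left(\frac{\ln\ln n}{n}+\frac1J\right).$$
*If Condition 2 also holds and $J\to\infty$ with $n$, then, a.s., $q_J\to p$ almost everywhere and in $L_1$. Without Condition 2 both kinds of density convergence can fail, even with exact minimization and logarithmic covering numbers under $|\bullet|_W$.*

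To define the new weight, fix a countable measurable partition $(A_a)$ of $\mathbb R^K$ into *cells*. A single cell is allowed. Let $N(m)$ be the vector of cell counts of $X_1,\ldots,X_m$.

Let $u=(u_a)$ be a vector of counts with sum $m\ge1$, and put $\gamma_a=1/(1+u_a)$. Split the union of the cells with $u_a\ge1$ into finitely many measurable sets $I$. Attach a linear space $V_I\subset L_1(I)$ to each of them, and write
$$e_I(q)=\inf_{v\in V_I}\int_I|q-v| .$$
Call this a *design of size $D$* for $u$ if $D$ is an integer with $\sum_I(1+\dim V_I)\le D$ and
$$\sum_Ie_I(q)^2\le\sum_a\gamma_a^2\,q(A_a)^2+\frac D{m^2}\qquad\text{for every mixture }q.\tag{1}$$
Let $D(u)$ be the least size of a design. A design for $u$ restricts to a design for any smaller vector, so $D(u)$ is nondecreasing in $u$.

**Condition 3** *$D(u)<\infty$ for every $u$.*

Given a design, a density $\tilde p$ and $\beta>0$, Lemma 2 below provides a basis of each $V_I$, written as a vector $\mathbf v$, such that
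$$\int_I\frac{\mathbf v\mathbf v'}{\omega}=\mathrm{Id},\qquad\text{where }\ \omega=\frac{\tilde p+\sqrt{\tilde p^2+4\beta|\mathbf v|^2}}2 .\tag{2}$$
Here $0/0=0$. Put $\psi_I=\mathbf v/\omega$ on $I$ and $\psi_I=0$ elsewhere. Let $I_0$ be the union of the empty cells, and define the $\ell_2$ valued map
$$\Psi=\Big((\psi_I)_I,\ \ \beta^{-1/2}1_{I_0},\ \ (\beta^{-1/2}\gamma_a1_{A_a})_a\Big).\tag{3}$$

> **TABLE 2**
>
> Fix a nondecreasing sequence $\lambda_m\ge1$. Start from any mixture $\tilde p$.
>
> For $m=1,2,4,\ldots$, while $2m\le n$:
>
> 1. Take a design of least size for $N(m)$. Form $\Psi$ from $\tilde p$, with $\beta=2^{19}/m$.
> 2. Let $\mu$ be the empirical measure of $X_{m+1},\ldots,X_{2m}$, and put $T=\int|\Psi|^2d\mu$.
> 3. Run Table 1 with $J=m$ and $\Gamma=\big(\Phi,(\lambda_m+T)^{-1/2}\Psi\big)$.
> 4. Replace $\tilde p$ by the output.
>
> Return $\hat p_n=\tilde p$.

The following is the main result.

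**Theorem 3** *Suppose Conditions 1 and 3 hold. There is an absolute constant $C$ such that, for every $P$ and $n\ge2$,*
$$\mathbb E|\hat p_n-p|_W^2\le\frac Cn$$
*and*
$$\mathbb Eh^2(\hat p_n,p)\le\frac Cn\Big(\lambda_n+\mathbb ED(N(n))+\sum_a\min\{1,np(A_a)\}\Big).\tag{4}$$
*If $\lambda_m=\ln\ln(m+16)$, then $|\hat p_n-p|_W^2=O_{a.s.}(\ln\ln n/n)$. If Condition 2 holds, then, a.s., $\hat p_n\to p$ almost everywhere and in $L_1$.*

For a set $\mathcal C$ of densities, the Kolmogorov dimension $d_{\mathcal C}(\epsilon)$ is the least dimension of a subspace of $L_1$ within distance $\epsilon$ of every member of $\mathcal C$. Let $\mathcal M$ be the set of all mixtures and write $d=d_{\mathcal M}$. By convexity, $d$ is also the Kolmogorov dimension of $\{\kappa_\theta\}$.

**Theorem 4** *There is an absolute constant $c>0$ such that every convex set $\mathcal C$ of densities satisfies*
$$\mathcal R_n(\mathcal C)\ge\frac cn\Big(\min\{d_{\mathcal C}(n^{-1/16}),n^{1/8}\}-3\Big).\tag{5}$$
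*Suppose that Condition 1 holds, that $\mathcal M$ has more than one element, and that $d$ is finite with $d(\epsilon^2)=O(d(\epsilon))$ as $\epsilon\to0$. Then Table 2, with a single cell and $\lambda_m=1$, satisfies*
$$\sup_P\mathbb Eh^2(\hat p_n,p_P)\asymp\mathcal R_n(\mathcal M)\asymp\frac{d(1/n)}n .$$

## 3 Discussion

### 3.1 Remarks on Conditions

Condition 1 is the condition on the weight in Sancetta (2013), extended to the diagonal weights used in his simulations. Condition 2 is needed only for almost sure convergence of the density. Neither restricts $P$.

Condition 3 holds as soon as the components, restricted to any one cell, form a precompact subset of $L_1$. The whole family need not be precompact. Inequality (1) asks for an accurate approximation only where there are many observations, and for none on the empty cells. This is the source of the adaptation to the tails of $P$.

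Three examples with a single cell and $\lambda_m=1$ show the range of (4).

- For $L$ arbitrary densities, $d(\epsilon)\le L$, and the risk is at most $CL/n$.
- Suppose $\Theta\subset\mathbb R^s$ is compact and $\theta\mapsto\kappa_\theta$ extends to a holomorphic $L_1$ valued map near $\Theta$. Taylor expansion on finitely many polydiscs gives $d(\epsilon)\lesssim\ln^s(1/\epsilon)$, so the risk is $O(\ln^sn/n)$.
- Suppose the components live on $[0,1]^K$ and lie in a Hölder ball of order $s$. Polynomials of fixed degree on $O(m^{K/(s+K)})$ equal cubes give $e_I\le1/m$ on each cube. Hence (1) holds, and the risk is $O(n^{-s/(s+K)})$.

### 3.2 Remarks on Results

Theorem 1 uses the averaging argument of Jones (1992) and Barron (1993). Related bounds are in Barron et al. (2008) and Pronzato (2023). Running the recursion on the norm, instead of on the excess squared norm, avoids the factor $\ln J$.

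Estimating the weight from a first stage is standard in the method of moments (e.g., Carrasco and Florens, 2002). The usual choice corresponds to $\omega=\tilde p$. It is unstable where the pilot $\tilde p$ is much smaller than $p$, which closeness in Hellinger distance does not rule out. Equation (2) adds mass $\beta\dim V_I$ to the pilot and places it so that $|\psi_I|^2\le1/\beta$ everywhere. The added mass has the order of the estimation error. The uniform bound ensures that the error of the pilot reaches the next stage multiplied by at most $1/4$.

The construction in (2) is a version of the change of density of Lewis (1978). Weights of this kind for non-homogeneous losses are used for sparsification by Jambulapati et al. (2024).

For a finite family, the rate $L/n$ is due to Compton et al. (2026), who also obtain deviation bounds and Kullback–Leibler bounds. Their volume argument extends to convex sets of densities of finite dimension, so the existence of some estimator with risk of order dimension over $n$ is not claimed as new. What Theorem 3 adds is that a greedy quadratic fit achieves this risk, without a net of the model, together with the parametric rate in $|\bullet|_W$ and with adaptation to unbounded supports. Theorem 4 then identifies the minimax order for each individual family with doubling dimension. Its proof uses a determinant argument of the type that compares Kolmogorov and Bernstein widths (Mityagin and Henkin, 1963).

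The Hellinger bounds concern Table 2 and a correctly specified model. No such rate is claimed for a fixed weight.

### 3.3 Applications

Throughout, Condition 1 is assumed and $\lambda_m=\ln\ln(m+16)$. The cells are given in Section 4.5. The estimator does not depend on $P$ or on the constants $\nu,\alpha,M$ below. It is called *minimax with rate $r_n$* over a class of mixing laws if its maximal risk and the minimax risk are both of order $r_n$.

#### 3.3.1 Elliptic Densities

Let $\kappa_\theta=\phi(\bullet|\theta\Sigma)$ be the centered Gaussian density with covariance $\theta\Sigma$. Here $\theta\in(0,\infty)$, and $\Sigma$ is known and positive definite.

**Corollary 1** *Conditions 2 and 3 hold and, for every $P$,*
$$\mathbb Eh^2(\hat p_n,p)\le\frac{C_K}n\sum_{b\in\mathbb Z}\ln\Big(1+n\int e^{-|b-\ln\theta|/4}dP(\theta)\Big).$$
*For $\nu>0$ and $M>2$, the estimator is minimax with rate $\ln^2n/n$ over $\{P:\int(\theta^\nu+\theta^{-\nu})dP\le M\}$.*

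Every Student density belongs to one of these classes.

#### 3.3.2 Mixtures of Gaussian Copulae

Consider the one factor case of the copula model in Sancetta (2013), with $K\ge2$, known margins and known nonzero loadings $B_k$. Passing to normal scores leaves $h$ unchanged and gives $\kappa_\theta=\phi(\bullet|\Sigma(\theta))$, where
$$\Sigma_{kl}(\theta)=\frac{\delta_{kl}+B_kB_l\theta}{\sqrt{1+B_k^2\theta}\sqrt{1+B_l^2\theta}},\qquad\theta\in[0,\infty).$$
The components become singular as $\theta\to\infty$.

**Corollary 2** *Conditions 2 and 3 hold. For $\nu,M>0$, the estimator is minimax with rate $\ln^2n/n$ over $\{P:\int\theta^\nu dP\le M\}$.*

#### 3.3.3 Location Model

Let $\kappa_\theta(x)=\phi(x-\theta)$, where $\theta\in\mathbb R^K$ and $\phi$ is the standard Gaussian density. Put $\Lambda(y)=\min\{y,\ln^{K/2}(e+y)\}$.

**Corollary 3** *Conditions 2 and 3 hold and, for every $P$,*
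$$\mathbb Eh^2(\hat p_n,p)\le\frac{C_K}n\int\Lambda(np(x))\,dx .$$
*The estimator is minimax with rate*

1. *$n^{-\nu/(\nu+K)}$ over $\{P:\int|\theta|^\nu dP\le M\}$, for $\nu,M>0$;*
2. *$(\ln n)^{K/2+K/\alpha}/n$ over $\{P:\int e^{|\theta|^\alpha}dP\le M\}$, for $0<\alpha\le2$ and $M>1$.*

In the first case, the upper bound of Saha and Guntuboyina (2020) has the extra factor $(\ln n)^{1+K\nu/(2\nu+2K)}$. The lower bound of Kim and Guntuboyina (2022) has the extra factor $(\ln n)^{-3K/2}$. Both factors are removed here. The second case with $\alpha=2$ recovers the rate of Kim and Guntuboyina (2022) and Wang and Li (2026). For the related problem of estimating the score under tail constraints, sharp rates are obtained in [26] by weighted polynomial fits on cubes.

### 3.4 Number of Iterations and Computational Cost

Table 2 has at most $\log_2n$ stages and fewer than $n$ greedy steps in total. Each stage also solves (2), which is a convex problem in one positive definite matrix for each set $I$. Designs of least size are not essential. The proof of (4) works with any nondecreasing bound on the expected size, and the designs in Section 4.5 are explicit. As in the original algorithm, the integrals and the search over $\theta$ are taken as given. The constant $2^{19}$ is chosen for the proof and has not been optimized.

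## 4 Proofs

Two standard results are used.

*Bernstein's inequality* (Pinelis, 1994, Theorem 3.4). Let $\xi_1,\ldots,\xi_m$ be independent centered elements of a separable Hilbert space, with $|\xi_i|\le a$ and $\sum_i\mathbb E|\xi_i|^2\le b^2$. Then, for $x>0$,
$$\Pr\Big(\max_{k\le m}\Big|\sum_{i\le k}\xi_i\Big|>b\sqrt{2x}+ax\Big)\le2e^{-x}.\tag{6}$$

*Assouad's lemma* (van der Vaart, 1998, Lemma 24.3), in the following form. Let $p_\tau\in\mathcal C$ for $\tau\in\{0,1\}^r$. Suppose that $h^2(p_\tau,p_{\tau'})\ge c_1|\tau-\tau'|_1/n$ for all pairs, and that $h^2(p_\tau,p_{\tau'})\le1/(8n)$ when $|\tau-\tau'|_1=1$. Then $\mathcal R_n(\mathcal C)\gtrsim c_1r/n$.

### 4.1 Proof of Theorem 1

Put $\rho_j=j|\mu-q_j|_\Gamma$, $b=|\mu-p_G|_\Gamma$ and $\sigma^2=1+\int|\Gamma|^2p_G$. The objective at step $j$, multiplied by $j^2$, is
$$\big|(j-1)(\mu-q_{j-1})+(\mu-p_G)+(p_G-\kappa_\theta)\big|_\Gamma^2 .$$
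Under $G$, the last term has mean zero, and its second moment is at most $\int|\Gamma|^2p_G$ by Jensen's inequality. Bounding the infimum by the mean and adding the tolerance gives $\rho_j^2\le(\rho_{j-1}+b)^2+\sigma^2$. Now $\rho_0=0$ and
$$(jb+\sigma\sqrt{j-1})^2+\sigma^2\le(jb+\sigma\sqrt j)^2 .$$
By induction, $\rho_j\le jb+\sigma\sqrt j$. ■

Taking $G=P$ and using the triangle inequality,
$$|q_J-p|_\Gamma^2\le8|\mu-p|_\Gamma^2+\frac2J\Big(1+\int|\Gamma|^2p\Big).\tag{7}$$
This inequality is deterministic, so $\Gamma$ may depend on the data.

### 4.2 Proof of Theorem 2

The first half of the next proof is a known argument (e.g., Simon-Gabriel et al., 2023).

**Lemma 1** *Under Conditions 1 and 2, if $q_k$ are mixtures and $|q_k-p|_W\to0$, then $q_k\to p$ almost everywhere and in $L_1$.*

**Proof.** By the Riemann–Lebesgue lemma, the continuous function $x\mapsto\langle\Phi(x),\Phi(y)\rangle$ vanishes at infinity. Hence any vague limit point $\mu$ of $(q_k)$ satisfies $\langle\int\Phi\,d(\mu-p),\Phi(y)\rangle=0$ for all $y$. Integrating in $y$ against $\mu-p$ gives $|\mu-p|_W=0$, so $\mu=p$. Thus $q_k\to p$ weakly, and averages over balls converge.

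At a point of equicontinuity, the value of a mixture differs from its average over a small ball by an amount that tends to zero with the radius, uniformly over mixtures. This gives convergence at that point. Scheffé's lemma gives convergence in $L_1$. ■

**Proof.** [Theorem 2] The bound in expectation follows from (7) and $\mathbb E|\mu_n-p|_W^2\le1/n$. Apply (6) to $\Phi(X_i)-\mathbb E\Phi(X_i)$, with $m=2^k$ and $x=2\ln k$. The Borel–Cantelli lemma gives $|\mu_n-p|_W^2=O_{a.s.}(\ln\ln n/n)$. The remaining positive statements follow from (7) and Lemma 1.

For the counterexample, take $K=1$ and $W(s,t)=c\exp\{-s^2-t^2-(s-t)^2\}$. This satisfies Condition 1 for small $c$. Let $F$ be a closed nowhere dense set of positive Lebesgue measure. Densities that vanish on $F$ are weakly dense among probability measures, hence dense under $|\bullet|_W$.

Let $\Theta=\{0\}\cup\{\pm2^{-k}:k\ge1\}$, $\kappa_0=\phi$ and $P=\delta_0$. For $\theta\ne0$, choose a density $\kappa_\theta$ that vanishes on $F$ and satisfies $|\kappa_\theta-\phi(\bullet-\theta)|_W\le\theta^2$. Then
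$$\int\Phi\kappa_\theta=\int\Phi\kappa_0+\theta g+O(\theta^2),\qquad g=-\int\Phi\phi'\ne0 .$$
So the covering numbers are $O(\ln(1/\epsilon))$, and exact minimizers exist by compactness.

Points of $\Theta$ approach zero from both sides. Therefore $\theta=0$ can be a minimizer at step $j$ only if
$$\Big\langle\int\Phi\,d\big(j\mu_n-(j-1)q_{j-1}-\kappa_0\big),\,g\Big\rangle=0 .\tag{8}$$
The function $x\mapsto\langle\Phi(x),g\rangle$ is real analytic. It is not constant, because its integral against $-\phi'$ is $|g|^2>0$. Hence $\langle\int\Phi\,d\mu_n,g\rangle$ has an atomless law. Since $q_{j-1}$ has only countably many possible values, (8) has probability zero. It follows that, a.s., $q_J=0$ on $F$ for all $n$ and $J$, whereas $p>0$ on $F$. ■

### 4.3 Proof of Theorem 3

Two lemmata are needed. The first constructs the weight.

**Lemma 2** *A basis satisfying (2) exists. For any such basis, $\omega\ge\tilde p$ on $I$ and*
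$$|\psi_I|^2\le\frac1\beta,\qquad\int_I|\psi_I|^2\omega=\dim V_I,\qquad\int_I(\omega-\tilde p)=\beta\dim V_I .$$
*Moreover, $\int_Iv^2/\omega=|\int_I\psi_Iv|^2$ for every $v\in V_I$.*

**Proof.** Assume $\dim V_I\ge1$, since otherwise there is nothing to prove. Put
$$\varphi(x,r)=\int_0^r\frac{2s}{\tilde p(x)+\sqrt{\tilde p(x)^2+4\beta s^2}}\,ds .$$
For $s>0$, the integrand is positive, continuous, nondecreasing and at most $\beta^{-1/2}$. Fix any basis $\mathbf u$ of $V_I$. For a square matrix $H$, let $F(H)=\int_I\varphi(x,|H\mathbf u(x)|)\,dx$.

The function $F$ is finite and convex, with $F(0)=0$ and $F(H)>0$ for $H\ne0$. Hence it grows at least linearly at infinity. It follows that $F(H)-\ln|\det H|$ attains its minimum over invertible matrices. By polar decomposition, the minimizer $H$ can be taken positive definite. On that cone the problem is strictly convex.

Put $\mathbf v=H\mathbf u$. For any matrix $E$, differentiate the objective along $(\mathrm{Id}+tE)H$ at $t=0$. Dominated convergence applies because $\varphi(x,\bullet)$ is $\beta^{-1/2}$-Lipschitz. The result is $\int_I\mathbf v'E\mathbf v/\omega=\operatorname{tr}E$, which is (2).

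The definition of $\omega$ gives $\omega(\omega-\tilde p)=\beta|\mathbf v|^2$. This identity and the trace of (2) give the three displayed relations. Finally, if $v=\langle y,\mathbf v\rangle$, then (2) gives $\int_I\psi_Iv=y$ and $\int_Iv^2/\omega=|y|^2$. ■

The second lemma bounds the Hellinger distance by the quadratic criterion and a small multiple of the error of the pilot. Write $p_a=p(A_a)$.

**Lemma 3** *Let $\Psi$ be formed from a design of size $D$. For all mixtures $q$ and $p$,*
$$h^2(q,p)\le516\,|q-p|_\Psi^2+\frac18h^2(\tilde p,p)+\beta(D+1)+2p(I_0)+\frac{774}\beta\Big(\sum_a\gamma_a^2p_a^2+\frac D{m^2}\Big).$$

**Proof.** Put $\Delta=q-p$. On a set $I$ of the design, let $v\in V_I$ attain $e_I(\Delta)$. Then, pointwise on $I$,
$$(\sqrt q-\sqrt p)^2\le\frac{64v^2}\omega+2|\Delta-v|+\frac1{16}(\sqrt\omega-\sqrt p)^2 .\tag{9}$$
To see this, note that the left side is at most $|\Delta|$, and at most $\Delta^2/p$ when $p>0$. If $|\Delta|\le2|\Delta-v|$, then (9) is immediate. Otherwise $0<|\Delta|\le2|v|$, so $\omega>0$, and there are two cases.

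- If $\omega\le4p$, then $\Delta^2/p\le16v^2/\omega$.
- If $\omega>4p$, then $\omega\le4(\sqrt\omega-\sqrt p)^2$ and $|\Delta|\le2|v|\le64v^2/\omega+\omega/64$.

This proves (9). By Lemma 2,
$$\int_I\frac{v^2}\omega\le2\Big|\int\psi_I\Delta\Big|^2+\frac2\beta e_I(\Delta)^2,\qquad\int_I(\sqrt\omega-\sqrt p)^2\le2\int_I(\sqrt{\tilde p}-\sqrt p)^2+2\beta\dim V_I .$$
Also $2e_I(\Delta)\le\beta+e_I(\Delta)^2/\beta$. Integrating (9) therefore gives
$$\int_I(\sqrt q-\sqrt p)^2\le128\Big|\int\psi_I\Delta\Big|^2+\frac{129}\beta e_I(\Delta)^2+\frac18\int_I(\sqrt{\tilde p}-\sqrt p)^2+\beta(1+\dim V_I).$$
Since $e_I$ is a seminorm, applying (1) to $q$ and to $p$ gives
$$\sum_Ie_I(\Delta)^2\le\sum_a\gamma_a^2\big(4\Delta(A_a)^2+6p_a^2\big)+\frac{4D}{m^2}.$$
On the empty cells,
$$\int_{I_0}(\sqrt q-\sqrt p)^2\le2p(I_0)+|\Delta(I_0)|\le2p(I_0)+\beta+\frac{\Delta(I_0)^2}\beta .$$
Sum these bounds and use (3). ■

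**Proof.** [Theorem 3] Consider stage $m$, with output $q$, and condition on $X_1,\ldots,X_m$. Then $\tilde p$, the design and $\Psi$ are fixed, and $|\Psi|^2\le2/\beta\le m$. Write $\mathbb E'$ for the conditional expectation. Put $z=\mu-p$, $\lambda=\lambda_m$ and $\bar T=\int|\Psi|^2p=\mathbb E'T$. By (7),
$$|q-p|_W^2+\frac{|q-p|_\Psi^2}{\lambda+T}\le8|z|_W^2+\frac4m+\frac{8|z|_\Psi^2+2\bar T/m}{\lambda+T}.\tag{10}$$

*The weak norm.* Let $x\ge1$. Apply (6) to the centered versions of $\Phi(X_i)$, $\Psi(X_i)$ and $|\Psi(X_i)|^2/m$. With probability at least $1-6e^{-x}$,
$$m|z|_W^2\lesssim x,\qquad m|z|_\Psi^2\lesssim\bar Tx+x^2,\qquad\bar T\lesssim T+x .$$
The first bound uses $|z|_W\le2$ when $x>m$. The third follows from $|T-\bar T|\le\sqrt{2\bar Tx}+x$.

On this event, (10) gives $m|q-p|_W^2\lesssim x+x^2/\lambda$. The last stage has $m>n/4$, so integration over $x$ gives $\mathbb E|\hat p_n-p|_W^2\lesssim1/n$.

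With $x=2\ln\ln m$, the exceptional probabilities are summable over large powers of two. This proves the almost sure rate. It also shows that $|\hat p_n-p|_W\to0$ a.s. for any choice of $\lambda_m$, so Lemma 1 gives convergence of the density.

*The Hellinger distance.* Put $\xi_i=\Phi(X_i)-\mathbb E\Phi(X_i)$. Then
$$T|z|_W^2=m^{-3}\sum_{i,j,k}|\Psi(X_i)|^2\langle\xi_j,\xi_k\rangle ,$$
with indices in $\{m+1,\ldots,2m\}$. Terms with $j\ne k$ have mean zero, and $|\xi_j|\le2$. Hence $\mathbb E'T|z|_W^2\le4\bar T/m$. Also $\mathbb E'|z|_W^2\le1/m$ and $\mathbb E'|z|_\Psi^2\le\bar T/m$. Multiplying (10) by $\lambda+T$ and taking expectations,
$$\mathbb E'|q-p|_\Psi^2\le\frac{12\lambda+46\bar T}m .\tag{11}$$
Since $p\le2\tilde p+2(\sqrt p-\sqrt{\tilde p})^2$, Lemma 2 gives
$$\bar T\le2D(N(m))+\frac1\beta\Big(2h^2(\tilde p,p)+p(I_0)+\sum_a\gamma_a^2p_a\Big).\tag{12}$$
Insert (11) and (12) in Lemma 3. The coefficient of $h^2(\tilde p,p)$ becomes $1/8+516\cdot92/2^{19}<1/4$. Thus
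$$\mathbb E'h^2(q,p)\le\frac14h^2(\tilde p,p)+\frac Cm\Big(\lambda+D(N(m))+mp(I_0)+\sum_a\gamma_a^2(mp_a+m^2p_a^2)\Big).$$

The count $N_a$ of cell $a$ is binomial with parameters $m$ and $p_a$. So $\Pr(N_a=0)\le e^{-mp_a}$ and
$$\mathbb E\gamma_a^2\le\min\Big\{1,\ \mathbb E\frac2{(N_a+1)(N_a+2)}\Big\}\le\min\Big\{1,\frac2{m^2p_a^2}\Big\}.$$
Hence the last two terms in the bracket have expectation at most $C\sum_a\min\{1,mp_a\}$.

Let $B(n)$ be the bracket in (4), which is nondecreasing in $n$. Let $y_m=m\,\mathbb Eh^2(q,p)$ for the output of stage $m$. Then $y_1\le2$, and $y_m\le y_{m/2}/2+CB(n)$ at every later stage. Therefore $y_m\lesssim B(n)$. Since the last stage has $m>n/4$, (4) follows. ■

### 4.4 Proof of Theorem 4

Put $\epsilon=n^{-1/16}$ and $k=\min\{d_{\mathcal C}(\epsilon),\lfloor n^{1/8}\rfloor\}$. Assume $k\ge3$, since otherwise (5) is trivial.

By the definition of $d_{\mathcal C}$, one can choose $p_1,\ldots,p_k\in\mathcal C$ so that each is at $L_1$ distance more than $\epsilon$ from the span of its predecessors. The Hahn–Banach theorem gives functions $g_i$ with $|g_i|\le1$, $\int g_ip_i>\epsilon$ and $\int g_ip_j=0$ for $j<i$.

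The matrix $H=(\int g_ip_j)$ is triangular, so $\det H\ge\epsilon^k$. Its singular values are at most $k$. Hence at least $k/2$ of them are at least $\epsilon^2/k$. There is therefore a subspace $U\subset\mathbb R^k$ of dimension $r\ge k/2-1$ on which
$$\sum_jy_j=0\qquad\text{and}\qquad|Hy|\ge\epsilon^2|y|/k .$$

Put $p_0=k^{-1}\sum_jp_j$, $v_y=k^{-1}\sum_jy_jp_j$ and $\|y\|_*^2=\int v_y^2/p_0$. For $y\in U$,
$$\|y\|_*\ge\int|v_y|\ge k^{-1}\max_i|(Hy)_i|\ge k^{-5/2}\epsilon^2|y| .$$
Take a basis $y^{(1)},\ldots,y^{(r)}$ of $U$ that is orthonormal for $\|\bullet\|_*$. For $\tau\in\{0,1\}^r$, set $y(\tau)=(2\sqrt n)^{-1}\sum_i\tau_iy^{(i)}$. Then
$$|y(\tau)|\le\frac{k^3\epsilon^{-2}}{2\sqrt n}\le\frac12 .$$
So $p_\tau=p_0+v_{y(\tau)}$ is a convex combination of the $p_j$, and $p_0/2\le p_\tau\le3p_0/2$. Consequently
$$\frac{|\tau-\tau'|_1}{24n}\le h^2(p_\tau,p_{\tau'})\le\frac{|\tau-\tau'|_1}{8n},$$
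and Assouad's lemma gives (5).

For the second statement, a single cell gives $D(N(n))\le1+d(1/n)$. So (4) gives the upper bound.

The doubling condition implies that $d(1/n)\lesssim d(n^{-1/16})$, and that $d(1/n)$ grows at most like a power of $\ln n$. If $d$ is unbounded, (5) gives the matching lower bound. If $d$ is bounded, take two distinct components $\kappa,\kappa'$. Apply Assouad's lemma with $r=1$ to $(\kappa+\kappa')/2$ and $(\kappa+\kappa')/2+cn^{-1/2}(\kappa-\kappa')$, with $c$ small. ■

### 4.5 Proof of Corollaries

The first lemma verifies (1), and the second verifies the lower bounds.

**Lemma 4** *Let $(\Theta_a)$ be a measurable partition of $\Theta$ such that $\kappa_\theta(A_a)\ge c_0>0$ for $\theta\in\Theta_a$. Suppose that $e_I(\kappa_\theta)\le c_0k_{Ia}\gamma_a$ for $\theta\in\Theta_a$, where $(k_{Ia})$ is a nonnegative matrix with row and column sums at most one. Then (1) holds.*

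**Proof.** For $q=p_G$ one has $c_0G(\Theta_a)\le q(A_a)$. By convexity of $e_I$, it follows that $e_I(q)\le\sum_ak_{Ia}\gamma_aq(A_a)$. By Schur's test, the matrix has norm at most one on $\ell_2$. ■

**Lemma 5** *Let $\eta=n^{-1/40}$, and let $R,\Omega\to\infty$ no faster than a power of $\ln n$. Let $Q\subset\mathbb R^s$ be a cube of side $R$, and let $\vartheta:Q\to\Theta$ be measurable. Suppose that:*

1. *a statistic $Y$ has the law of $y+\xi$ under $\kappa_{\vartheta(y)}$, where $|\mathbb Ee^{i\langle t,\xi\rangle}|\ge\eta$ for $t\in[0,\Omega]^s$;*
2. *for some $\theta_0$, the convex set $\mathcal C$ contains $(1-\eta)\kappa_{\theta_0}+\eta\int\kappa_{\vartheta(y)}dG(y)$ for every law $G$ on $Q$.*

*Then $\mathcal R_n(\mathcal C)\gtrsim(R\Omega)^s/n$ for large $n$.*

**Proof.** Let $t_1,\ldots,t_r$ be the points of $(2\pi/R)\mathbb Z^s$ in $(0,\Omega]^s$, so that $r\asymp(R\Omega)^s$. Let $p_0\in\mathcal C$ correspond to the uniform law on $Q$. Let $p_j$ correspond to the law with density $1+\cos\langle t_j,y\rangle$ relative to the uniform law.

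The matrix with entries $\int e^{i\langle t_k,Y\rangle}(p_j-p_0)$ is diagonal, and its diagonal entries have modulus at least $\eta^2/2$. Suppose that a subspace approximates $\mathcal C$ within $\epsilon=n^{-1/16}$. Replacing each $p_j-p_0$ by an approximant from that subspace changes each entry by at most $2\epsilon$.

For large $n$, $2r\epsilon<\eta^2/2$, so the matrix remains invertible. The approximants are then linearly independent. Thus $d_{\mathcal C}(\epsilon)\ge r$, and (5) applies. ■

The following consequence of Cauchy's estimate is used in all three proofs. If a function is analytic and bounded by $B$ on $|\zeta|\le2$, its Taylor polynomial of degree $k$ has error at most $2^{-k}B$ on $|\zeta|\le1$. Null sets are ignored in the definition of the cells.

**Proof.** [Corollary 1] By a linear change of variables, assume $\Sigma=\mathrm{Id}$. Near any $x\ne0$, the gradient of $\kappa_\theta$ is bounded uniformly in $\theta$. This gives Condition 2.

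For $a\in\mathbb Z$, let $A_a=\{e^a\le|x|^2<e^{a+1}\}$ and $\Theta_a=[e^a,e^{a+1})$. Then $\kappa_\theta(A_a)\ge c_0$ on $\Theta_a$. Use the occupied cells as the sets $I$.

On $A_b$, write $|x|^2=e^{b+(1+\zeta)/2}$ with $|\zeta|\le1$. Let $V_{A_b}$ be the polynomials in $\zeta$ of degree at most $k_b$. For complex $|\zeta|\le2$, the real part of $e^{\zeta/2}$ is at least $e^{-1}\cos1$. Hence, for $\theta\in\Theta_a$ and $y=e^b/\theta$,
$$e_{A_b}(\kappa_\theta)\lesssim2^{-k_b}y^{K/2}e^{-cy}\lesssim2^{-k_b}e^{-|a-b|/2}.$$
Put $\bar u_b=\sum_ae^{-|a-b|/4}u_a$, so that $1+\bar u_b\ge e^{-|a-b|/4}(1+u_a)$. Take $k_b=\lceil\log_2(C(1+\bar u_b))\rceil$ with $C$ large. Lemma 4 then applies, with a matrix proportional to $e^{-|a-b|/4}$. Since $\bar u_b\ge1$ on occupied cells,
$$D(u)\lesssim\sum_b\ln(1+\bar u_b).$$

Now let $u=N(n)$ and $\pi_b=\int e^{-|b-\ln\theta|/4}dP$. The variable $\ln|X_1|^2$ is the independent sum of $\ln\theta$ and $\ln\chi_K^2$, and $\mathbb Ee^{|\ln\chi_K^2|/4}<\infty$. So $np(A_b)\le\mathbb E\bar u_b\lesssim n\pi_b$. By Jensen's inequality, the last two terms of (4) are at most $C\sum_b\ln(1+n\pi_b)$. This sum is at least $\ln(1+n\sum_b\pi_b)\gtrsim\ln n$, so it absorbs $\lambda_n$. This proves the first claim.

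Under the moment condition, $\pi_b\le Me^{-\min\{\nu,1/4\}|b|}$, so the sum is $O(\ln^2n)$.

For the lower bound, use Lemma 5 with $Y(x)=\ln x_1^2$, $\theta_0=1$, $Q=[0,R]$ and $\vartheta(y)=e^y$. Here $\xi=\ln\chi_1^2$, and $|\mathbb Ee^{it\xi}|=(\cosh\pi t)^{-1/2}$. Both hypotheses hold for $R=\Omega=c\ln n$, with $c$ small and $n$ large. ■

**Proof.** [Corollary 2] Let $S(x)=\operatorname{sgn}(B_1)x_1-\operatorname{sgn}(B_2)x_2$. Under $\kappa_\theta$, this statistic is centered Gaussian with variance
$$\sigma^2(\theta)=2-2|\Sigma_{12}(\theta)|\asymp(1+\theta)^{-1}.$$
The function $\sigma^2$ decreases continuously from 2 to 0. Also, the smallest eigenvalue of $\Sigma(\theta)$ is at least $c/(1+\theta)$.

By the Cauchy–Schwarz inequality, $\langle x,\Sigma(\theta)^{-1}x\rangle\ge S(x)^2/\sigma^2(\theta)$. So the gradient of $\kappa_\theta$ is bounded uniformly in $\theta$ near any $x$ with $S(x)\ne0$. This gives Condition 2.

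Let $A_a=\{e^a\le S^2<e^{a+1}\}$ and $\Theta_a=\{e^a\le\sigma^2<e^{a+1}\}$. Then $\Theta_a$ is empty for $a>0$, and $\kappa_\theta(A_a)\ge c_0$ on $\Theta_a$. Use a single set $I$, the union of the occupied cells. By Lemma 4 with $k_{Ia}=\frac13e^{a/2}1\{a\le0\}$, it suffices to achieve
$$e_I(\kappa_\theta)\le\delta(1+\theta)^{-1/2},\qquad\delta=c/(1+m),\tag{13}$$
with $c$ small.

Let $s_0$ be the minimum of 1 and of the numbers $e^a$ over occupied cells. By Markov's inequality, $e_I(\kappa_\theta)\le\kappa_\theta(I)\le\sigma^2(\theta)/s_0$. So (13) holds for $\theta>\bar\theta=C(\delta s_0)^{-2}$, whatever $V_I$ is.

Cover $[0,\bar\theta]$ by $O(\ln\bar\theta)$ intervals $|\theta-\theta'|\le c_1(1+\theta')$, with $\theta'\ge0$ and $c_1$ small. On the complex disc $|z-\theta'|\le2c_1(1+\theta')$, the diagonal entries of $\Sigma(z)$ equal one. For $k\ne l$,
$$\frac{d\Sigma_{kl}(z)}{dz}=\frac{B_kB_l\big(1+(B_k^2+B_l^2)z/2\big)}{(1+B_k^2z)^{3/2}(1+B_l^2z)^{3/2}}=O\big((1+\theta')^{-2}\big).$$
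For small $c_1$, it follows that $\Sigma(\theta')^{-1/2}\Sigma(z)\Sigma(\theta')^{-1/2}$ is within $1/4$ of the identity in operator norm. Its inverse is then within $1/3$ of the identity. Hence $\kappa_z(x)$ is analytic in $z$ on the disc, with
$$|\kappa_z(x)|\le C\phi\big(x\,\big|\,\tfrac32\Sigma(\theta')\big).$$
The first $k+1$ Taylor coefficients at $\theta'$ therefore span a space within $L_1$ distance $C2^{-k}$ of each $\kappa_\theta$ with $\theta$ in the interval. Taking $k\asymp\ln\bar\theta$ and summing the spaces over the intervals gives (13). Thus
$$D(u)\lesssim\ln^2\big((2+m)/s_0\big).$$

Put $\nu'=\min\{\nu,1/4\}$. The moment condition gives $\mathbb E|S(X_1)|^{-2\nu'}\le C$. For $u=N(n)$, this yields $\Pr(\ln(1/s_0)>t)\le Cne^{-\nu't}$. Together with $\mathbb ES(X_1)^2\le2$, it also yields $p(A_a)\le Ce^{-\nu'|a|}$. So the bracket in (4) is $O(\ln^2n)$.

For the lower bound, use Lemma 5 with $Y=\ln S^2$, $\theta_0=0$ and $Q=[-R,0]$. Define $\vartheta$ by $\sigma^2(\vartheta(y))=e^y$. Then $\vartheta(y)\le Ce^R$ and $\xi=\ln\chi_1^2$, so $R=\Omega=c\ln n$ is again admissible. ■

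**Proof.** [Corollary 3] The components are uniformly Lipschitz, so Condition 2 holds. Let $A_a=\Theta_a=a+[0,1)^K$ for $a\in\mathbb Z^K$. Then $\kappa_\theta(A_a)\ge c_0$ on $\Theta_a$.

*The design.* Put $r_a=\sqrt{\ln(e+u_a)}$. For an occupied index $b$, define $L_b>0$ by
$$L_b^2=\max_a\big(r_a^2-|a-b|^2/16\big).$$
Since $L_b\ge r_b>1$, the maximum is attained at an occupied index $a(b)$. It satisfies $L_b\le r_{a(b)}$ and $|b-a(b)|\le4r_{a(b)}$.

Among the occupied indices not yet used, select $b$ with the largest $L_b$. Let $I_b$ be the union of the unused occupied cells whose indices are within distance $L_b$ of $b$. Repeat until all occupied cells are used. The balls $B(b,L_b/2)$ around the selected indices are disjoint, and $I_b\subset B(b,(1+\sqrt K)L_b)$.

Let $V_{I_b}$ be the polynomials of total degree at most $\lceil C_1L_b^2\rceil$. For $y\in\mathbb R^K$ and complex $|\zeta|\le2$,
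$$|\phi(b+\zeta y-\theta)|\le\exp\big(2|y|^2-|b-\theta|^2/4\big).$$
The Taylor polynomial of degree $k$ in $\zeta$, evaluated at $\zeta=1$, is a polynomial of degree at most $k$ in $y$. Given $\delta>0$, one can therefore choose $C_1$ so that, for $\theta\in\Theta_a$,
$$e_{I_b}(\kappa_\theta)\le\delta\exp\big(-L_b^2-|a-b|^2/8\big)\le\delta\gamma_ae^{-|a-b|^2/16}.$$
For small $\delta$, Lemma 4 applies. Using the disjoint balls,
$$D(u)\lesssim\sum_{b\text{ selected}}L_b^{2K}\lesssim\int\max_{a:\,u_a\ge1}r_a^K\,1\{|x-a|\le5r_a\}\,dx .\tag{14}$$

*Its expected size.* Let $u=N(n)$ and $n_a=np(A_a)$. Call an occupied cell regular if $n_a\ge e$ and $u_a\le n_a^2$.

Any other occupied cell contributes at most $Cr_a^{2K}\le C\sqrt{u_a}$ to (14). If $n_a<e$, then $\mathbb E\sqrt{u_a}\le n_a$. If $n_a\ge e$, then $\mathbb E\sqrt{u_a}\,1\{u_a>n_a^2\}\le\mathbb Eu_a/n_a=1$. So these cells contribute at most $C\sum_a\min\{1,n_a\}$ in expectation.

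For a regular cell, $r_a\le2t_a$, where $t_a=\sqrt{\ln n_a}\ge1$. In every cell, choose $x_a\in A_a$ with $np(x_a)\ge n_a$. Every Gaussian location mixture satisfies
$$p(x+y)+p(x-y)\ge2e^{-|y|^2/2}p(x),\tag{15}$$
because each component does. Hence, when $n_a\ge e$, one has $np\ge e^{t_a^2/2}$ on at least half of $B(x_a,t_a)$.

By Vitali's covering lemma, the union of the balls $B(x_a,(10+\sqrt K)t_a)$ with $n_a\ge e$ and $t_a\ge t$ has volume at most $C\,\mathrm{vol}\{np\ge e^{t^2/2}\}$. Integrating against $t^{K-1}dt$ shows that the regular cells contribute at most
$$C\int\big(\max\{0,\ln(np)\}\big)^{K/2}\lesssim\int\Lambda(np)$$
to (14).

Applying (15) on the unit balls around the points $x_a$, which have bounded overlap, gives
$$\sum_a\min\{1,n_a\}\lesssim\int\min\{1,np\}\le\int\Lambda(np).$$
Finally, $p\le1$ and $\Lambda(y)/y\gtrsim\Lambda(n)/n$ for $0<y\le n$. So $\int\Lambda(np)\gtrsim\Lambda(n)\gtrsim\lambda_n$. The first claim now follows from (4).

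*Exponential moments.* For $R=C\ln^{1/\alpha}n$ one has $\Pr(|X_1|>R)\le1/n$. Hence $\int\Lambda(np)\lesssim R^K\ln^{K/2}n+1$, which gives the upper bound. The lower bound is Lemma 5 with $Y(x)=x$, $\vartheta(y)=y$, $\theta_0=0$, $Q=[0,c\ln^{1/\alpha}n]^K$ and $\Omega=c\sqrt{\ln n}$.

*Polynomial moments.* Put $R=n^{1/(K+\nu)}$ and $s=K/(2K+2\nu)$. Since $\Lambda(y)\lesssim y^s$ and $\int|x|^\nu p\le C$, Hölder's inequality gives
$$\int_{|x|\le R}\Lambda(np)\lesssim n^s\Big(\int_{|x|\le R}|x|^{-\nu s/(1-s)}dx\Big)^{1-s}\lesssim R^K .$$
The integral over $|x|>R$ is at most $n\Pr(|X_1|>R)\lesssim R^K$. So the risk is $O(R^K/n)=O(n^{-\nu/(\nu+K)})$.

For the lower bound, choose $\rho$ so that the cube $Q_0=[-\rho/2,\rho/2)^K$ has standard Gaussian measure at least $3/4$. Let $\theta_1,\ldots,\theta_r$ be the points of $\rho\mathbb Z^K\cap[R,2R]^K$, so that $r\asymp R^K$. For $\tau\in\{0,1\}^r$, let $P_\tau$ put mass $c\tau_j/n$ at $\theta_j$ and the remaining mass at zero. For small $c$, these laws satisfy the moment condition. Write $p_\tau$ for the corresponding mixtures.

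If $\tau_j=1$, then $p_\tau(\theta_j+Q_0)\ge3c/(4n)$. If $\tau_j=0$, the other points $\theta_i$ contribute at most $c/(4n)$ to this probability, and the origin contributes $o(1/n)$. The cubes $\theta_j+Q_0$ are disjoint, so $h^2(p_\tau,p_{\tau'})\gtrsim|\tau-\tau'|_1/n$. When $|\tau-\tau'|_1=1$,
$$h^2(p_\tau,p_{\tau'})\le\int|p_\tau-p_{\tau'}|\le\frac{2c}n\le\frac1{8n}.$$
Assouad's lemma gives a lower bound of order $R^K/n$. ■
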